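\documentclass[preprint]{elsarticle}

\usepackage[colorlinks]{hyperref}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\pr}[1]{\Pr\left[#1\right]}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{definition}{Definition}

\begin{document}

\title{Exact calculation of boundary crossing probabilities for Poisson processes in $O(n^{3/2}\log n)$ operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We calculate the probability that a Poisson process with $n$ jumps stays between two arbitrary boundaries in $O(n^{3/2}\log n)$ exact arithmetic operations. Earlier exact methods for general boundaries are at least quadratic, even when there is only one boundary. We also prove that an algorithm which reports the non-crossing probabilities as it reads the boundaries, with a look-ahead of $s$ points, needs $\Omega(n^2/s)$ operations in the worst case. For $s\le\sqrt n$ our method attains this bound up to a factor of $O(\log^2 n)$.
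\end{abstract}

\maketitle

\section{Introduction}

Let $U_{(1)}\le\dots\le U_{(n)}$ be the order statistics of $n\ge2$ independent draws from $U[0,1]$. Given non-decreasing sequences $a_1,\dots,a_n$ and $b_1,\dots,b_n$ in $[0,1]$ with $a_i<b_i$, consider the \emph{non-crossing probability}
\begin{align}\label{eq:main}
    \pr{\forall i:\ a_i<U_{(i)}\le b_i}.
\end{align}
The probability that the empirical CDF stays between two arbitrary functions is either zero or of this form, where $a_i$ and $b_i$ are the times at which the two functions pass the multiples of $1/n$. The same holds for a Poisson process conditioned to have $n$ jumps. Eq.~\eqref{eq:main} gives the $p$-values and power of sup-type goodness-of-fit tests \cite{Steck1971,DonohoJin2004,MNS2016}, the coverage of confidence bands \cite{WaldWolfowitz1939,Owen1995} and the error rates of stepwise multiple tests \cite{SchroederDickhaus2020}.

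The exact evaluation of Eq.~\eqref{eq:main} has been studied since Wald and Wolfowitz \cite{WaldWolfowitz1939}. For a single boundary, No\'e and Vandewiele \cite{NoeVandewiele1968} gave an $O(n^2)$ recursion in 1968, and later methods have the same complexity \cite{KotelnikovaKhmaladze1983,MNS2016,Moscovich2023}. For two boundaries there are the determinant of Steck \cite{Steck1971}, the linear system of Durbin \cite{Durbin1971} and the recursions of No\'e \cite{Noe1972} and of Khmaladze and Shinjikashvili \cite{KS2001}. Moscovich and Nadler \cite{MN2017} recognized the last of these as a sequence of $2n$ truncated convolutions and evaluated it with the Fast Fourier Transform (FFT) in $O(n^2\log n)$ operations. We know of no published exact method that handles general boundaries in $o(n^2)$ operations.\footnote{For lattice paths and other recursions with a fixed finite stencil, divide-and-conquer methods take time nearly linear in the number of time steps plus the length of the boundary; see \cite{Ahmad2021,Gregory2026}. They rely on a discrete time grid on which paths move at a bounded speed. Here the times $a_i,b_i$ are arbitrary real numbers, and any number of jumps may occur between two of them.}

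Our main result is an algorithm that evaluates Eq.~\eqref{eq:main} exactly, for all boundaries, in $O(n^{3/2}\log n)$ arithmetic operations. If the band between the boundaries never contains more than $O(\sqrt n)$ levels, the cost drops to $O(n^{5/4}\log n)$. Section~\ref{sec:poisson} describes the algorithm for a Poisson process, and Section~\ref{sec:ecdf} transfers it to the empirical CDF.

The algorithm passes $s$ boundary points at a time. It lets the process evolve freely and then subtracts one correction for each point. This plan is due to Moscovich \cite{Moscovich2023}, who used it for a single boundary. Each correction is a vector of length up to $n$, so subtracting them one by one takes quadratic time for every choice of $s$. Our key observation is that, after a shift and a rescaling, the \emph{sum} of the corrections from one boundary satisfies a linear recurrence of order $s^2$ with constant coefficients. It can therefore be found in $O((n+s^2)\log n)$ operations without forming any of its terms. A dual procedure gives the free evolution at the $s$ boundary points, and we take $s\approx\sqrt n$.

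In Section~\ref{sec:other} we compute, at the cost of one more logarithm, the distribution function of the first passage time at all $2n$ boundary points. That section also covers compound Poisson processes and non-decreasing random walks whose jumps are integers bounded by a constant. In Section~\ref{sec:lower} we show that reading many boundary points at once is necessary for this task. An algorithm that reports the probabilities with a look-ahead of $s$ points needs $n^2/(2s)$ operations in the worst case. So the method of \cite{MN2017} is optimal up to a logarithm among algorithms that advance one point at a time, and ours is optimal up to logarithms for every look-ahead $s\le\sqrt n$. Section~\ref{sec:applications} gives applications to power calculations, Abel--Goncharov interpolation and enumeration.

Finally, we state the cost model. We count exact additions, subtractions, multiplications and divisions of real numbers, with the constants of the FFT available. For polynomials of degree less than $N$, multiplication, division with remainder and inversion modulo $z^N$ then take $O(N\log N)$ operations. Evaluation at $N$ points, and addition of fractions of total degree $N$, take $O(N\log^2N)$ operations \cite[Chapters 8--10]{GathenGerhard2013}. Bit complexity is treated in Corollary~\ref{cor:bits}. Our algorithm relies on cancellation, and we make no claim about its accuracy in fixed-precision floating point.

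\section{Exact non-crossing probability for a Poisson process}\label{sec:poisson}

Let $\xi(t)$ be a Poisson process. By rescaling time we may assume that its intensity is one, so from now on $0\le a_1\le\dots\le a_n$ and $b_1\le\dots\le b_n$ are any real numbers with $a_i<b_i$. The $i$-th jump of $\xi$ lies in $(a_i,b_i]$ if and only if
\[
    \xi(a_i)\le i-1\quad\text{(an \emph{upper} constraint)}
    \qquad\text{and}\qquad
    \xi(b_i)\ge i\quad\text{(a \emph{lower} constraint)}.
\]
Sort the $2n$ constraints by their times $t_1\le\dots\le t_{2n}$ and set $t_0=0$. In case of ties, put lower constraints first and order each kind by $i$. Let $u_j$ and $l_j$ be the numbers of upper and lower constraints among the first $j$. The difference $u_j-l_j$ is non-negative, changes by one at each step and vanishes at $j=0$ and $j=2n$. Hence the \emph{area} of the band,
\[
    A=\sum_{j=0}^{2n}(u_j-l_j),
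\]
satisfies $n\le A\le n^2$.

\begin{definition}\label{def:Q}
For $0\le j\le 2n$ let
\[
    Q_j(z)=e^{t_j}\sum_{m=l_j}^{u_j}\pr{\text{the first $j$ constraints hold and }\xi(t_j)=m}z^m,
    \qquad S_j=e^{-t_j}Q_j(1).
\]
\end{definition}

If $j$ is the last index with time $t_j$, then $S_j$ is the probability that $\#\{i:b_i\le t\}\le\xi(t)\le\#\{i:a_i<t\}$ for all $t\le t_j$. In other words, it is the probability that no boundary has been crossed by time $t_j$.

Write $[z^m]F$ for a coefficient of a power series $F$, and $[F]_l^u$ for the sum of its terms of degrees $l,\dots,u$. An increment of $\xi$ over a time $x$ has generating function $e^{-x}e^{xz}$. Since $\xi$ is non-decreasing and has independent increments,
\begin{align}\label{eq:recursion}
    Q_0=1,\qquad Q_j=\left[Q_{j-1}\,e^{(t_j-t_{j-1})z}\right]_{l_j}^{u_{j-1}}.
\end{align}
This is the recursion of \cite{KS2001}. With one FFT multiplication per step, as in \cite{MN2017}, it takes $O(A\log n)$ operations. We prove the following.

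\begin{theorem}\label{thm:main}
For any given $j$, the polynomial $Q_j$ can be computed exactly in $O(\sqrt{nA}\,\log n)$ arithmetic operations, which is at most $O(n^{3/2}\log n)$.
\end{theorem}

The first step is to replace each truncation by the deletion of a single term. Define the \emph{level} of the $j$-th constraint as $m_j=u_j$ if it is an upper constraint and $m_j=l_j-1$ if it is a lower one. The points $(t_j,m_j)$ are the empty circles of \cite[Figure 1]{MN2017}. Let $D_j$ be the linear operator that deletes the term of degree $m_j$ from a power series.

\begin{lemma}\label{lem:deletion}
Fix $r$, let $F_r=Q_r$ and let $F_j=D_j\big(F_{j-1}e^{(t_j-t_{j-1})z}\big)$ for $j>r$. Then $F_j\equiv Q_j \pmod{z^{u_j+1}}$ for all $j\ge r$.
\end{lemma}

\begin{proof}
By induction, $F_{j-1}e^{(t_j-t_{j-1})z}$ agrees with $Q_{j-1}e^{(t_j-t_{j-1})z}$ in degrees up to $u_{j-1}$. In particular it has no terms of degree less than $l_{j-1}$. For an upper constraint, $l_j=l_{j-1}$ and $D_j$ deletes the term of degree $u_j=u_{j-1}+1$. For a lower constraint, $u_j=u_{j-1}$ and $D_j$ deletes the term of degree $l_{j-1}=l_j-1$. In both cases the terms of degree at most $u_j$ that remain are those of Eq.~\eqref{eq:recursion}.
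\end{proof}

Let $w_j$ be the coefficient deleted at step $j$. Unrolling the definition of $F_j$ gives
\begin{align}\label{eq:unrolled}
    F_j=Q_r\,e^{(t_j-t_r)z}-\sum_{i=r+1}^{j}w_i\,z^{m_i}e^{(t_j-t_i)z}.
\end{align}
Let $\pi_k(x)=x^k/k!$ for $k\ge0$ and $\pi_k=0$ for $k<0$. Since $[z^{m_j}]F_j=0$, the numbers $w_j$ solve a triangular system of the kind used by Durbin \cite{Durbin1971},
\begin{align}\label{eq:triangular}
    w_j=v_j-\sum_{i=r+1}^{j-1}w_i\,\pi_{m_j-m_i}(t_j-t_i),
    \qquad\text{where}\quad v_j=[z^{m_j}]\,Q_r\,e^{(t_j-t_r)z}.
\end{align}

To advance from $Q_r$ to $Q_{r+s}$ we need the $s$ numbers $v_j$ and the sum in Eq.~\eqref{eq:unrolled}. Done directly, each of these tasks can take order $ns$ operations. The next lemma removes this bottleneck. Part (a) adapts the remainder tree of Borodin and Moenck \cite{BorodinMoenck1974}, with a differentiation between successive reductions. The points $x_i$ need not be distinct.

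\begin{lemma}\label{lem:fast}
Let $L,s\ge1$, let $x_0,\dots,x_{s-1}$ be real numbers and put $N=L+s^2$. Each of the following can be computed in $O(N\log N)$ operations:
\begin{enumerate}
    \item[(a)] the values $p^{(k+i)}(x_i)$ for $0\le i<s$, given an integer $k\ge0$ and a polynomial $p$ of degree less than $L$;
    \item[(b)] the first $L$ coefficients of $G(z)=\sum_{i=0}^{s-1}w_iz^ie^{x_iz}$, given $w_0,\dots,w_{s-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
First tabulate $m!$ and $1/m!$ for $m<\max\{L,s^2\}$.

(a) Compute $p^{(k)}$ in $O(L)$ operations and let $\bar p$ be its remainder modulo $\prod_i(x-x_i)^s$. The modulus vanishes to order at least $s$ at every $x_i$, so
\[
    p^{(k+i)}(x_i)=\bar p^{\,(i)}(x_i)\quad\text{for }0\le i<s,\qquad \deg\bar p<s^2 .
\]
If $s=1$, the answer is the constant $\bar p$. Otherwise we make two recursive calls on $\bar p$ with $L=s^2$. One has the first $\lceil s/2\rceil$ points and $k=0$. The other has the remaining points and $k=\lceil s/2\rceil$.

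(b) For a series $G=\sum G_mz^m$ write $\widehat G=\sum m!\,G_mz^m$. This transform maps
\begin{align}\label{eq:laplace}
    z^ie^{xz}\ \longmapsto\ \frac{i!\,z^i}{(1-xz)^{i+1}}.
\end{align}
Let $E=\prod_i(1-x_iz)^s$. By Eq.~\eqref{eq:laplace}, $\widehat GE$ is a polynomial of degree less than $s^2$. Therefore
\[
    \widehat G=\frac{\widehat GE \bmod z^{s^2}}{E},
\]
and the first $s^2$ coefficients of $G$ yield the first $L$ by one multiplication and one series division. If $s=1$, the only coefficient needed is $w_0$. Otherwise write $G=G^{[1]}+z^{\lceil s/2\rceil}G^{[2]}$, where $G^{[1]}$ and $G^{[2]}$ are sums of the same form with $\lceil s/2\rceil$ and $\lfloor s/2\rfloor$ terms. Two recursive calls with $L=s^2$ give the coefficients needed.

The cost analysis is the same in both parts. The product of the $s$ linear factors takes $O(s^2)$ operations and its $s$-th power takes $O(s^2\log N)$ by repeated squaring. So the top call costs $O(N\log N)$, not counting its recursive calls. At depth $h\ge1$ there are at most $2^h$ calls. Each has at most $\lceil s/2^h\rceil$ points and a length parameter of at most $\lceil s/2^{h-1}\rceil^2$. As $2^h<2s$, each costs $O(4^{-h}s^2\log N)$. The sum over all depths is $O(s^2\log N)$.
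\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Divide the constraints up to the given index into consecutive blocks of $s$, the last possibly shorter. Consider a block $r<j\le r'$ and suppose that $Q_r$ is known. All series in Eq.~\eqref{eq:unrolled} are divisible by $z^{l_r}$, and we need them only up to degree $u_{r'}$. This leaves
\[
    L=u_{r'}-l_r+1\le u_r-l_r+s+1
\]
coefficients. Note that the levels of the upper constraints in the block are consecutive integers, and so are the levels of the lower constraints. We compute $Q_{r'}$ in three steps.
\begin{enumerate}
    \item Form the polynomial $p(x)=[z^{u_{r'}}]\,Q_re^{xz}$, whose degree is less than $L$. Differentiating in $x$ multiplies $e^{xz}$ by $z$, so
    \[
        v_j=p^{(u_{r'}-m_j)}(t_j-t_r).
    \]
    Obtain these values from Lemma~\ref{lem:fast}(a), applied once to the upper and once to the lower constraints, each taken in reverse order.
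    \item Solve Eq.~\eqref{eq:triangular} by forward substitution. There are $O(s^2)$ values $\pi_k(x)$, and each takes $O(\log n)$ operations by repeated squaring.
    \item Evaluate Eq.~\eqref{eq:unrolled} at $j=r'$ modulo $z^{u_{r'}+1}$. The first term is one multiplication. Split the sum into upper and lower constraints, factor out the lowest power of $z$ from each part, and apply Lemma~\ref{lem:fast}(b). By Lemma~\ref{lem:deletion} the result is $Q_{r'}$.
\end{enumerate}
For $s\le n$ the block costs $O((u_r-l_r+s^2)\log n)$ operations. The width $u_r-l_r$ is zero for the first block. For any other block it exceeds the average of $u_j-l_j$ over the preceding block by at most $s$. These widths therefore sum to at most $A/s+2n$, and the total cost is
\begin{align}\label{eq:cost}
    O\big((A/s+ns)\log n\big).
\end{align}
Taking $s=\lfloor\sqrt{A/n}\rfloor$ completes the proof.
\end{proof}

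We record two properties of this algorithm for later use. Once the order of the constraints is fixed, it performs the same operations for all values of $t_1,\dots,t_{2n}$. Moreover, it divides polynomials only by monic polynomials and inverts only series with constant term one. Since $L\le n+1$ and $s^2\le n$, the only scalar divisions outside the FFT are by the integers $1,\dots,n$.

\section{Exact non-crossing probability for the empirical CDF}\label{sec:ecdf}

We now derive Eq.~\eqref{eq:main} from the last polynomial of the recursion, using the standard relation between order statistics and the Poisson process. Let $V(a,b)$ be the volume of
\[
    \{x_1<\dots<x_n:\ a_i<x_i\le b_i\text{ for all }i\}.
\]
On the event $\xi(b_n)=n$, the jump times of $\xi$ have constant density $e^{-b_n}$. Since $t_{2n}=b_n$ and $l_{2n}=u_{2n}=n$, Definition~\ref{def:Q} gives $Q_{2n}=V(a,b)z^n$. The uniform order statistics have constant density $n!$, so for boundaries in $[0,1]$
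\begin{align}\label{eq:volume}
    \pr{\forall i:\ a_i<U_{(i)}\le b_i}=n!\,V(a,b)=n!\,[z^n]Q_{2n}.
\end{align}

\begin{corollary}\label{cor:bits}
Eq.~\eqref{eq:main} can be evaluated exactly in $O(n^{3/2}\log n)$ arithmetic operations, and in $O(n^{5/4}\log n)$ if $\max_j(u_j-l_j)=O(\sqrt n)$. If all $a_i,b_i$ are multiples of $1/q$ for a $B$-bit integer $q$, it can be computed as a fraction in $n^{5/2}B\log^{O(1)}(nB)$ bit operations.
\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{thm:main} and Eq.~\eqref{eq:volume}. For the second, the event in Eq.~\eqref{eq:main} depends only on which interval $((k-1)/q,k/q]$ contains each draw. Its probability is thus $K/q^n$, where $K=n!\,V(qa,qb)$ is an integer between $0$ and $2^{nB}$.

Replace the FFT by the algorithm of Cantor and Kaltofen \cite{CantorKaltofen1991}, which multiplies polynomials of degree $N$ over any ring in $O(N\log N\log\log N)$ ring operations. On the integer inputs $qa_i,qb_i$ our algorithm then works in $\mathbb Z[1/n!]$, so it can be run modulo any prime larger than $n$. Run it modulo the first $nB+1$ such primes, each of which has $O(\log(nB))$ bits, and recover $K$ by the Chinese remainder theorem. Sieving for the primes, reducing the inputs and recovering $K$ take $n^2B\log^{O(1)}(nB)$ bit operations by standard methods \cite{GathenGerhard2013}.
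\end{proof}

The same modular technique applied to a quadratic recursion takes about $n^3B$ bit operations.

\section{First passage times and other jump processes}\label{sec:other}

Theorem~\ref{thm:main} skips most of the polynomials $Q_j$. In this section we show that all the probabilities $S_j$ can still be computed in subquadratic time, and we do so for a wider class of processes. Let $\gamma(z)=\gamma_1z+\dots+\gamma_dz^d$ with $\gamma_d\ne0$, and let
\begin{align}\label{eq:phi}
    \phi(z)=e^{\gamma(z)}\qquad\text{or}\qquad\phi(z)=(1+\gamma(z))^c,\quad c\ne0 .
\end{align}
Define $Q_j$ by Eq.~\eqref{eq:recursion} with the formal series $\phi(z)^x$ in place of $e^{xz}$. Suppose that $\xi$ has independent increments, and that an increment over a time $x$ has generating function $(\phi(z)/\phi(1))^x$. Then Definition~\ref{def:Q} holds with $\phi(1)$ in place of $e$, and $S_j=\phi(1)^{-t_j}Q_j(1)$.

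The first form in Eq.~\eqref{eq:phi} gives the compound Poisson processes with jumps in $\{1,\dots,d\}$. The second gives the negative binomial process, and also random walks on integer times with steps in $\{0,\dots,d\}$ and an atom at zero. For the use of the FFT recursion with compound processes, and its role in ruin theory, see \cite{Dimitrova2020}.

\begin{theorem}\label{thm:general}
Fix $d$ and let $\phi$ be as in Eq.~\eqref{eq:phi}. For any $1\le s\le n$, the numbers $Q_1(1),\dots,Q_{2n}(1)$ can be computed exactly in $O((A/s+ns)\log^2n)$ arithmetic operations. The algorithm reads the times $t_j$ in blocks of $s$ and outputs the values for each block before it reads the next. For $s=\lfloor\sqrt{A/n}\rfloor$ the cost is at most $O(n^{3/2}\log^2n)$.
\end{theorem}

The proof uses two known results. Kinoshita and Li \cite{KinoshitaLi2024} compute a composition $H(y(z))\bmod z^L$ with $y(0)=0$ by a straight-line program of length $O(L\log^2L)$. Baur and Strassen \cite{BaurStrassen1983} show that all partial derivatives of a function given by a straight-line program can be computed at a constant multiple of its length.

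\begin{proof}
Lemma~\ref{lem:deletion} and Eqs.~\eqref{eq:unrolled} and \eqref{eq:triangular} remain valid with $\phi^x$ in place of $e^{xz}$ and $\pi_k(x)=[z^k]\phi^x$. Let $\Pi_k=\sum_{i\le k}\pi_i$. Summing the coefficients of Eq.~\eqref{eq:unrolled} up to degree $u_j$ gives
\begin{align}\label{eq:survival}
    Q_j(1)=[z^{u_j}]\,\frac{Q_r}{1-z}\,\phi^{t_j-t_r}-\sum_{i=r+1}^jw_i\,\Pi_{u_j-m_i}(t_j-t_i).
\end{align}
Within a block, the upper levels, the lower levels and the numbers $u_j$ each lie in an interval of $s$ integers. Let $L$ be as in the proof of Theorem~\ref{thm:main}. By the count that led to Eq.~\eqref{eq:cost}, it suffices to perform each of the following three tasks in $O((L+s^2)\log^2n)$ operations.

\emph{Sums.} We need $G=\sum_{i=1}^sw_iz^{k_i}\phi^{x_i}\bmod z^L$, where $0\le k_i<s$. Put $y=\log\phi(z)$. Let $\eta=\gamma(z)$ for the first form of $\phi$ and $\eta=1+\gamma(z)$ for the second, so that $\eta=y$ or $\eta=e^{y/c}$. Expand the powers of $z$ in base $\eta$,
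\[
    z^k=\sum_{\nu=0}^{d-1}z^\nu q_{k,\nu}(\eta),\qquad \deg q_{k,\nu}\le k/d .
\]
Each expansion follows from the previous one by multiplying by $z$ and eliminating $z^d$, so those with $k<s$ take $O(s^2)$ operations in total. Now
\[
    G=\sum_{\nu=0}^{d-1}z^\nu H_\nu(y),\qquad H_\nu(y)=\sum_{i=1}^sw_i\,q_{k_i,\nu}(\eta)\,e^{x_iy}.
\]
Apply Eq.~\eqref{eq:laplace} in the variable $y$. If $\eta=y$, then $\widehat H_\nu$ is a sum of $s$ fractions with denominators $(1-x_iy)^s$. Each numerator has the form $\sum_{k<s}\beta_ky^k(1-x_iy)^{s-1-k}$. After reversing the coefficients this is a Taylor shift, which takes one polynomial multiplication. If $\eta=e^{y/c}$, then $\widehat H_\nu$ is a sum of at most $s^2$ fractions with constant numerators and denominators $1-(x_i+k/c)y$. In either case the total degree is at most $s^2$. We add the fractions, expand the result to $L$ terms, divide by the factorials to get $H_\nu\bmod y^L$, and compose with $y(z)$.

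\emph{Free evolution.} The numbers $v_j$ and the first term of Eq.~\eqref{eq:survival} have the form $[z^{m-k_i}]R\,\phi^{x_i}$, where $R$ is a known series, $m<L$ and $0\le k_i<s$. These are the partial derivatives of $[z^m]RG$ with respect to $w_1,\dots,w_s$. The previous task and the Baur--Strassen theorem give them all.

\emph{Transition weights.} We need $\pi_k(x)$ and $\Pi_k(x)$ at $O(s^2)$ pairs $(k,x)$. The indices $k$ are less than $L$ and lie in $O(1)$ intervals of length $2s$. Negative indices give zero. Differentiating $\phi^x$ in $z$ gives, for the two forms of $\phi$ respectively,
\[
    k\pi_k=x\sum_{\nu=1}^d\nu\gamma_\nu\pi_{k-\nu},
    \qquad
    k\pi_k=\sum_{\nu=1}^d(c\nu x-k+\nu)\gamma_\nu\pi_{k-\nu}.
\]
Thus the vector $P_k=(\pi_k,\dots,\pi_{k-d+1},\Pi_k)^T$ satisfies $P_k=M_kP_{k-1}$ for $k\ge1$, where $M_k$ is a matrix of fixed size whose entries have degree at most one in $x$. Consider an interval of indices that starts at $k_0\ge0$. Compute $P_{k_0}=M_{k_0}\cdots M_1P_0$ by a product tree in $O(L\log^2n)$ operations, and evaluate it at all the required $x$. The products $M_k\cdots M_{k_0+1}$, for $k$ in the interval, have degree at most $2s$ and are found successively in $O(s^2)$ operations. Evaluate the $k$-th product only at the $N_k$ values of $x$ that are paired with $k$. This takes $\sum_kO((s+N_k)\log^2n)=O(s^2\log^2n)$ operations. One matrix-vector product per pair then gives $P_k(x)$.
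\end{proof}

\section{A lower bound for sequential algorithms}\label{sec:lower}

We return to the Poisson process. The recursion in Eq.~\eqref{eq:recursion} produces $S_j$ as soon as it has read $t_j$, whereas our algorithm waits for a whole block. We now show that the speedup cannot be obtained without such a delay.

\begin{definition}
Fix the order of the upper and lower constraints. A \emph{sequential algorithm} is a deterministic program that reads $t_1,\dots,t_{2n}$ in this order and outputs $S_1,\dots,S_{2n}$ exactly. In one step it either applies a continuously differentiable function to at most two available numbers or branches on the sign of an available number. The available numbers are arbitrary constants, the inputs read so far and the results of earlier steps. The algorithm has \emph{look-ahead} $s$ if it outputs $S_j$ before it reads $t_{j+s}$, whenever $j+s\le 2n$.
\end{definition}

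The steps may include arithmetic, powers, exponentials and logarithms, and memory is unlimited.

\begin{theorem}\label{thm:lower}
Fix any order of the constraints, with area $A$. Let $\Omega$ be a non-empty open set of inputs $0<t_1<\dots<t_{2n}$. A sequential algorithm with look-ahead $s$ that is correct on $\Omega$ makes at least $A/(2s)$ steps on some input in $\Omega$.
\end{theorem}

The proof bounds the information that must be retrieved from the past by the rank of a family of gradients. This technique is due to Abelson \cite{Abelson1980}; see \cite{Frandsen2001} for related bounds on dynamic algebraic problems. The rank is supplied by the following lemma.

\begin{lemma}\label{lem:rank}
Let $0<t_1<\dots<t_{2n}$, $j<2n$ and $l_j<k\le u_j$. For fixed $t_1,\dots,t_j$, the function $e^{t_{j+1}}\,\partial S_{j+1}/\partial a_k$ is a non-zero polynomial in $t_{j+1}$ of degree exactly $u_j-k$.
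\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:deletion} starting from $F_0=1$. It shows that $e^{t_{j+1}}S_{j+1}$ is the sum of the coefficients of $F_{j+1}$ up to degree $u_{j+1}$. Let $a_k=t_i$, so that $i\le j$ and $m_i=k$. The variable $t_i$ occurs only in the exponentials applied just before and just after $D_i$. Writing $F_{i-1}e^{(t_i-t_{i-1})z}=f=\sum f_mz^m$, differentiation with respect to $t_i$ therefore replaces $F_i$ by
\[
    D_i(zf)-zD_i(f)=-f_{k-1}z^k+f_kz^{k+1}.
\]
Here $f_{k-1}=[z^{k-1}]Q_i$ is positive. Indeed, a path that jumps just after each of $a_1,\dots,a_{k-1}$, and nowhere else before $a_k$, satisfies the first $i$ constraints.

The deletions $D_{i+1},\dots,D_{j+1}$ have levels that are either larger than $k$ or at most $l_j<k$. Multiplying by an exponential does not change the lowest term of a series. So after step $j$ we have a series $R=-f_{k-1}z^k+O(z^{k+1})$ that does not depend on $t_{j+1}$. For either kind of constraint at step $j+1$, we get
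\[
    e^{t_{j+1}}\frac{\partial S_{j+1}}{\partial a_k}=\sum_{m=k}^{u_j}[z^m]\,R\,e^{(t_{j+1}-t_j)z}.
\]
The leading term of this polynomial is $-f_{k-1}t_{j+1}^{u_j-k}/(u_j-k)!$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that the number of steps is bounded on $\Omega$. At each branching, the tested number is a continuous function of the input. It either vanishes identically or has a constant non-zero sign on a smaller open set. Shrinking $\Omega$ finitely many times, we obtain an open box on which the algorithm always performs the same steps.

Fix $j$ with $u_j>l_j$. By Lemma~\ref{lem:rank}, $S_{j+1}$ depends both on $t_{j+1}$ and on earlier inputs. It is therefore the result of a step made after $t_{j+1}$ is read. Let $c_j$ be the number of steps between reading $t_{j+1}$ and outputting $S_{j+1}$. These steps use at most $2c_j$ numbers that were available before $t_{j+1}$ was read, and each of those is a function of $t_1,\dots,t_j$ alone.

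Now vary $t_{j+1}$ and keep the other inputs fixed. By the chain rule, the gradient of $S_{j+1}$ with respect to $(t_1,\dots,t_j)$ stays in the span of the gradients of those numbers. This is a fixed space of dimension at most $2c_j$. By Lemma~\ref{lem:rank}, $u_j-l_j$ coordinates of the gradient of $S_{j+1}$ are linearly independent functions of $t_{j+1}$. Hence $2c_j\ge u_j-l_j$.

With look-ahead $s$, the steps counted by $c_j$ and $c_{j'}$ are disjoint whenever $j'\ge j+s$. Each step is thus counted at most $s$ times, and the total number of steps is at least $\frac1s\sum_jc_j\ge A/(2s)$.
\end{proof}

For $s\le\sqrt{A/n}$, Theorem~\ref{thm:general} followed by one exponentiation per output is a sequential algorithm with look-ahead $s$ and $O((A/s)\log^2n)$ steps. In this range the two theorems determine the complexity up to a factor of $O(\log^2n)$, for every order of the constraints. In the worst case $A=n^2$, and the range is $s\le\sqrt n$. Theorem~\ref{thm:lower} gives no superlinear bound for algorithms that read the whole input first. We do not know whether the exponent $3/2$ is optimal for them.

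\section{Applications}\label{sec:applications}

The $p$-value of a sup-type goodness-of-fit statistic, and its power against a continuous i.i.d.\ alternative, reduce to one instance of Eq.~\eqref{eq:main} \cite{MN2017,Moscovich2023}. Given the boundaries, Corollary~\ref{cor:bits} computes them exactly. The applications below make further use of the algebraic form of the algorithm.

\subsection{Power against a fixed number of signals}

Let $X_1,\dots,X_n$ be independent. Suppose that $k\ge1$ of them have a continuous distribution function $\Psi$ on $[0,1]$ and that the rest are uniform. Let $p_k=\pr{\forall i:a_i<X_{(i)}\le b_i}$. This is the two-group model of \cite{SchroederDickhaus2020}.

\begin{corollary}
Given the numbers $a_i,b_i,\Psi(a_i),\Psi(b_i)$, the probabilities $p_0,\dots,p_k$ can be computed exactly in $O(kn^{3/2}\log^2n)$ arithmetic operations.
\end{corollary}

\begin{proof}
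For $\epsilon>0$, the map $\tau(t)=t+\epsilon\Psi(t)$ is strictly increasing, so it preserves the order of the constraints. Apply Eq.~\eqref{eq:volume} to an i.i.d.\ sample from the mixture with distribution function $\tau/(1+\epsilon)$, and condition on the number of draws from $\Psi$. As $V$ is homogeneous of degree $n$,
\[
    n!\,V(\tau(a),\tau(b))=\sum_{i=0}^n\binom ni p_i\,\epsilon^i .
\]
The algorithm of Theorem~\ref{thm:main} has no branches and divides only by constants. We may therefore run it on the inputs $\tau(a_i),\tau(b_i)$ in the ring $\mathbb R[\epsilon]/(\epsilon^{k+1})$, where each operation costs $O(k\log n)$.
\end{proof}

\subsection{Abel--Goncharov interpolation}

One-sided non-crossing probabilities are values of Goncharov polynomials, which are the basis polynomials of the following classical interpolation problem; see \cite{KungYan2003}. Solving it by back substitution takes order $n^2$ operations.

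\begin{corollary}
Given real numbers $x_0,\dots,x_n$ and $y_0,\dots,y_n$, the polynomial $p$ of degree at most $n$ with $p^{(i)}(x_i)=y_i$ for all $i$ can be computed in $O(n^{3/2}\log n)$ arithmetic operations.
\end{corollary}

\begin{proof}
We find the coefficients from the top down, $s=\lfloor\sqrt n\rfloor$ at a time. Suppose that the part $\bar p$ of $p$ of degrees at least $k$ is known. Lemma~\ref{lem:fast}(a) gives $\bar p^{\,(i)}(x_i)$ for $\max\{0,k-s\}\le i<k$ in $O(n\log n)$ operations. Terms of degree less than $k-s$ do not affect these derivatives. The next coefficients therefore solve a triangular system of size at most $s$ with diagonal entries $i!$, which can be formed and solved in $O(s^2)$ operations.
\end{proof}

\subsection{Parking functions and lattice paths}

Finally, let all $a_i,b_i$ be integers. As in the proof of Corollary~\ref{cor:bits}, $n!\,V(a,b)$ counts the sequences of $n$ positive integers whose $i$-th smallest term lies in $(a_i,b_i]$ for every $i$. When all $a_i=0$ these are the vector parking functions \cite{KungYan2003}, and $V(0,b)$ is the volume of a Pitman--Stanley polytope \cite{StanleyPitman2002}. Theorem~\ref{thm:main} computes both in $O(n^{3/2}\log n)$ arithmetic operations.

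For $\phi=(1-z)^{-1}$, the coefficient $[z^k]\phi^x$ counts the multisets of size $k$ from $x$ integers. Hence $Q_{2n}(1)$ is the number of integer sequences $x_1\le\dots\le x_n$ with $a_i<x_i\le b_i$. Equivalently, it is the number of lattice paths between two given paths, which is classically expressed by the determinant of Kreweras \cite{Kreweras1965}. Theorem~\ref{thm:general} computes it in $O(n^{3/2}\log^2n)$ arithmetic operations, however large the horizontal extent $b_n$ may be.

\begin{thebibliography}{99}

\bibitem{Abelson1980} H. Abelson, Lower bounds on information transfer in distributed computations, J. ACM 27 (1980) 384--392.

\bibitem{Ahmad2021} Z. Ahmad, R. Chowdhury, R. Das, P. Ganapathi, A. Gregory, Y. Zhu, Fast stencil computations using fast Fourier transforms, in: Proc. SPAA, 2021.

\bibitem{BaurStrassen1983} W. Baur, V. Strassen, The complexity of partial derivatives, Theoret. Comput. Sci. 22 (1983) 317--330.

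\bibitem{BorodinMoenck1974} A. Borodin, R. Moenck, Fast modular transforms, J. Comput. System Sci. 8 (1974) 366--386.

\bibitem{CantorKaltofen1991} D. G. Cantor, E. Kaltofen, On fast multiplication of polynomials over arbitrary algebras, Acta Inform. 28 (1991) 693--701.

\bibitem{Dimitrova2020} D. S. Dimitrova, Z. G. Ignatov, V. K. Kaishev, S. Tan, On double-boundary non-crossing probability for a class of compound processes with applications, European J. Oper. Res. 282 (2020) 602--613.

\bibitem{DonohoJin2004} D. Donoho, J. Jin, Higher criticism for detecting sparse heterogeneous mixtures, Ann. Statist. 32 (2004) 962--994.

\bibitem{Durbin1971} J. Durbin, Boundary-crossing probabilities for the Brownian motion and Poisson processes and techniques for computing the power of the Kolmogorov--Smirnov test, J. Appl. Probab. 8 (1971) 431--453.

\bibitem{Frandsen2001} G. S. Frandsen, J. P. Hansen, P. B. Miltersen, Lower bounds for dynamic algebraic problems, Inform. and Comput. 171 (2001) 333--349.

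\bibitem{GathenGerhard2013} J. von zur Gathen, J. Gerhard, Modern Computer Algebra, 3rd ed., Cambridge University Press, 2013.

\bibitem{Gregory2026} A. Gregory, Fast stencil computations on a single arbitrarily moving interval, arXiv:2609.14879, 2026.

\bibitem{KS2001} E. Khmaladze, E. Shinjikashvili, Calculation of noncrossing probabilities for Poisson processes and its corollaries, Adv. Appl. Probab. 33 (2001) 702--716.

\bibitem{KinoshitaLi2024} Y. Kinoshita, B. Li, Power series composition in near-linear time, in: Proc. FOCS, 2024.

\bibitem{KotelnikovaKhmaladze1983} V. F. Kotel'nikova, E. V. Khmaladze, On computing the probability of an empirical process not crossing a curvilinear boundary, Theory Probab. Appl. 27 (1983) 640--648.

\bibitem{Kreweras1965} G. Kreweras, Sur une classe de probl\`emes de d\'enombrement li\'es au treillis des partitions des entiers, Cahiers du B.U.R.O. 6 (1965).

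\bibitem{KungYan2003} J. P. S. Kung, C. Yan, Gon\v{c}arov polynomials and parking functions, J. Combin. Theory Ser. A 102 (2003) 16--37.

\bibitem{Moscovich2023} A. Moscovich, Fast calculation of p-values for one-sided Kolmogorov--Smirnov type statistics, Comput. Statist. Data Anal. 185 (2023) 107769; arXiv:2009.04954.

\bibitem{MN2017} A. Moscovich, B. Nadler, Fast calculation of boundary crossing probabilities for Poisson processes, Statist. Probab. Lett. 123 (2017) 177--182; arXiv:1503.04363.

\bibitem{MNS2016} A. Moscovich, B. Nadler, C. Spiegelman, On the exact Berk--Jones statistics and their p-value calculation, Electron. J. Stat. 10 (2016) 2329--2354.

\bibitem{Noe1972} M. No\'e, The calculation of distributions of two-sided Kolmogorov--Smirnov type statistics, Ann. Math. Statist. 43 (1972) 58--64.

\bibitem{NoeVandewiele1968} M. No\'e, G. Vandewiele, The calculation of distributions of Kolmogorov--Smirnov type statistics including a table of significance points for a particular case, Ann. Math. Statist. 39 (1968) 233--241.

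\bibitem{Owen1995} A. B. Owen, Nonparametric likelihood confidence bands for a distribution function, J. Amer. Statist. Assoc. 90 (1995) 516--521.

\bibitem{SchroederDickhaus2020} J. von Schroeder, T. Dickhaus, Efficient calculation of the joint distribution of order statistics, Comput. Statist. Data Anal. 144 (2020) 106899.

\bibitem{StanleyPitman2002} R. P. Stanley, J. Pitman, A polytope related to empirical distributions, plane trees, parking functions, and the associahedron, Discrete Comput. Geom. 27 (2002) 603--634.

\bibitem{Steck1971} G. P. Steck, Rectangle probabilities for uniform order statistics and the probability that the empirical distribution function lies between two distribution functions, Ann. Math. Statist. 42 (1971) 1--11.

\bibitem{WaldWolfowitz1939} A. Wald, J. Wolfowitz, Confidence limits for continuous distribution functions, Ann. Math. Statist. 10 (1939) 105--118.

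\end{thebibliography}

\end{document}
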